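\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\CReLU}{CReLU}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\title{Learning High-Degree Parities:\\ The Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbe, Cornacchia, H\k{a}z\l a and Kougang-Yombi showed that a two-layer ReLU network with Rademacher initialization and $O(d^4)$ neurons learns the parity of $d$ bits exactly, in one gradient step. We show that the optimal width has order $d^3$. Our main result is the lower bound: with $cd^3$ neurons, \emph{no} output weights classify all inputs correctly. This holds for every i.i.d.\ symmetric sub-Gaussian initialization and all biases on the scale of the pre-activations, even if every hidden weight vector is moved adversarially by a relative distance $d^{-\alpha}$, for any fixed $\alpha>0$. We also find the optimal width for parities of degree $d-O(1)$, for the clipped ReLU, and for every error between $2^{-d}$ and $d^{-C}$. Finally, one gradient step has a sharp threshold in the width, given by the ground state energy of a mixed $p$-spin glass. The lower bound comes from an input distribution on which an artificial label is better aligned with every neuron than the parity is.
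\end{abstract}

\section{Introduction}
Many guarantees for neural network training rest on a property of the initialization: if the hidden layer is wide enough, it makes the target linearly separable, and gradient descent only has to find the separator. The width at which this happens limits what any such guarantee can achieve.

High-degree parities are a striking example. Abbe, Cornacchia, H\k{a}z\l a and Kougang-Yombi~\cite{ACHK} proved that one step of gradient descent (GD) from Rademacher initialization learns the full parity with perfect accuracy, while noisy GD with the same loss needs exponential time from Gaussian initialization. Their positive result uses $O(d^4)$ ReLU neurons or $O(d^2)$ clipped ReLU neurons. For the parity of $d-a$ bits it uses $O(d^{4+2\lceil a/2\rceil})$ ReLU neurons. They suggest from experiments that $d^3$ or $d^{3.5}$ might replace $d^4$, and they expect $d^{2+2\lceil a/2\rceil}$ clipped neurons to suffice. They give no lower bound on the width, and $d+1$ hand-picked neurons represent any parity.

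In this paper we determine how far these results can be improved. For the full parity, $d^4$ can be lowered to $d^3$ and no further, and $d^2$ is already optimal for the clipped ReLU. The expected exponent $2+2\lceil a/2\rceil$ is correct, and it is optimal for bounded biases. For odd $a$, biases of order $\sqrt d$ save exactly one more factor of $d$.

The upper bounds need only a modest refinement of the argument in~\cite{ACHK}. Most of our work goes into the lower bounds. They concern the existence of output weights, so they apply to every loss, optimizer and training time. They also show that no other symmetric sub-Gaussian initialization improves on the Rademacher one by more than a constant factor.

\section{Related Work}
\paragraph{Learning the Full Parity.} Nachum and Yehudayoff~\cite{NY} learn symmetric functions from a tailored initialization, and Abbe and Boix-Adser\`a~\cite{AB} obtain weak learning of almost-full parities from a random discrete one. The closest work to ours is~\cite{ACHK}. Its negative results, and those of Shoshani and Shamir~\cite{SS}, bound the running time of noisy GD with particular losses. They do not restrict the width in the cases where learning succeeds.

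\paragraph{Lower Bounds for Random Features.} The usual method is to show that a small feature space cannot serve many nearly orthogonal targets, and then to pass to a single target by symmetry~\cite{YS,DM,KMS,HSSV}. The orbit of our target spans only $\binom da$ dimensions, so this method cannot certify more than $O(d^a)$ neurons, and it gives nothing for the full parity. It is also hard to apply to the classification error with unbounded weights; see~\cite{KMS}. Separation of general sets by random layers is studied in~\cite{DGJS,LY}, and~\cite{LY} has a matching lower bound for a geometric family of sets. For networks with freely chosen hidden weights, bounds on the number of neurons for parity, such as~\cite{PS}, are necessarily at most linear.

\paragraph{Techniques.} Sampling some coordinates and then biasing the others, in order to find a large value of a function on the cube, is an idea from~\cite{DFKO}. We combine it with tools from pseudorandomness: small-bias distributions~\cite{NN}, sandwiching polynomials~\cite{Baz}, fooling characteristic functions~\cite{GKM}, and truncation of products by elementary symmetric polynomials~\cite{GY}. The sharp threshold uses the Lindeberg method for spin glass universality~\cite{CH,Cha1}. The Parisi formula enters in a similar way for extremal cuts of random graphs~\cite{DMS}.

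\section{Setting and Informal Contributions}
Fix an integer $a\ge0$. The target is $f(x)=\prod_{j\le d-a}x_j$ on $\{\pm1\}^d$. The activation $h$ is either $\ReLU$ or, as in~\cite{ACHK}, $\CReLU(s)=\ReLU(s)-\ReLU(s-5)$. We set $\rho=1$ for $\ReLU$ and $\rho=0$ for $\CReLU$, so that the output of a neuron typically has order $d^{\rho/2}$. We consider networks
\[
N(x)=v_0+\sum_{i=1}^n v_i\,h(u_i\cdot x+b_i),\qquad \err(N):=\pr_{x\sim\mathrm{Unif}\{\pm1\}^d}[f(x)N(x)\le0],
\]
and call $N$ \emph{exact} if $\err(N)=0$. The initial value of $u_i$ is denoted by $w_i$.

\begin{definition}[Regular Initialization]
An initialization is \emph{regular} if the $w_{ij}$ are i.i.d.\ and symmetric, with $\E w_{ij}^2=1$ and $\E\exp(w_{ij}^2/M^2)\le2$ for a constant $M$. Their law may depend on $d$.
\end{definition}
After normalization, this covers the Rademacher, Gaussian and perturbed Rademacher initializations, and the other distributions tested in~\cite{ACHK}.

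\begin{theorem}[Informal, Optimal Width]
With high probability, an exact network needs width of the following order, whatever its output weights. Every entry is attained with Rademacher initialization.
\begin{center}\upshape
\begin{tabular}{llcc}
Hidden weights & Biases & $\ReLU$ & $\CReLU$\\ \hline
frozen, regular & $O(\sqrt d)$ & $d^{a+3}$ & $d^{a+2}$\\
frozen, Rademacher & $O(1)$ & $d^{3+2\lceil a/2\rceil}$ & $d^{2+2\lceil a/2\rceil}$\\
within $d^{1/2-\alpha}$ of regular & $O(\sqrt d)$ & $d^3$ & $d^2$
\end{tabular}
\end{center}
\end{theorem}

\begin{theorem}[Informal, Sharp Threshold]
There is a constant $c_\star\in[1,3)$, given by the Parisi formula, such that one GD step on a Rademacher ReLU network learns the full parity exactly with $(1+\epsilon)c_\star d^3$ neurons, and fails to do so with $(1-\epsilon)c_\star d^3$ neurons.
\end{theorem}

Throughout, $d$ is large, $\|\cdot\|$ is the Euclidean norm and $\phi$ is the standard Gaussian density. We fix $B>0$ and $\alpha\in(0,1/2)$. Positive constants $c,C$ may depend on $a,M,B,\alpha$ and may change from line to line.

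\section{Positive Results for Rademacher Initialization}\label{sec:pos}
\subsection{One step of GD with correlation loss}
We use the algorithm of~\cite{ACHK}. The $w_i$ are Rademacher, all biases equal $b$, and $v=0$ initially. One step of population GD on the loss $-y\hat y$, with learning rate $\gamma>0$, gives
\[
N^1(x)=\gamma\Delta(b)\sum_{i=1}^nf(w_i)h(w_i\cdot x+b),\qquad \Delta(b):=\E_x\Big[f(x)\,h\Big(\sum_jx_j+b\Big)\Big].
\]

\begin{theorem}\label{thm:pos}
If $|b|\le B\sqrt d$, then $\E\err(N^1)\le\exp(-cn\Delta(b)^2/d^\rho)$.
\end{theorem}

\begin{lemma}\label{lem:delta}
Let $b=b(d)$ be an integer with $b\equiv d\pmod2$. If $b/\sqrt d\to\beta$, then $d^{(a+1)/2}|\Delta(b)|\to|\phi^{(a)}(\beta)|$. If $b\in\{2,3\}$, then $\Delta(b)^2=\Theta(d^{-1-2\lceil a/2\rceil})$.
\end{lemma}

A nonzero error is at least $2^{-d}$, so Markov's inequality gives the following.

\begin{corollary}\label{cor:pos}
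Let $b\equiv d\pmod 2$. Then $N^1$ is exact with probability at least $1-e^{-d}$ if $b\in\{2,3\}$ and $n\ge Cd^{2+\rho+2\lceil a/2\rceil}$. The same holds if $b/\sqrt d\to\beta$ with $\phi^{(a)}(\beta)\ne0$ and $n\ge C_\beta d^{a+2+\rho}$.
\end{corollary}

\subsection{The sharp threshold}
Given $\beta$, let $H(s)=\ReLU(s+\beta)$ if $h=\ReLU$, and $H(s)=5\cdot\mathbf 1[s+\beta>0]$ if $h=\CReLU$. Let $\xi(q)$ be the covariance of $H(G)$ and $H(G')$ for $q$-correlated standard Gaussians $G,G'$. The Hermite expansion gives $\xi(q)=\sum_{p\ge1}c_p^2q^p$ with $c_1=\E[GH(G)]>0$. The associated mixed $p$-spin model is the centered Gaussian process $\cH$ on $\{\pm1\}^d$ with covariance $d\,\xi(x\cdot x'/d)$. Its ground state energy is
\[
\cP(\xi):=\lim_{d\to\infty}\frac1d\,\E\max_x\cH(x).
\]

\begin{theorem}\label{thm:sharp}
Let $b\equiv d\pmod 2$ and $b/\sqrt d\to\beta$ with $\phi^{(a)}(\beta)\ne0$. Put
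\[
n_\star:=\big(\cP(\xi)/\phi^{(a)}(\beta)\big)^2\,d^{a+2+\rho},
\]
and suppose that $n/n_\star$ has a limit in $(0,\infty)$. The probability that $N^1$ is exact tends to $1$ if this limit exceeds $1$, and to $0$ if it is less than $1$.
\end{theorem}

For the full parity with $\ReLU$ and the biases $b\in\{0,-1\}$ of~\cite{ACHK}, this reads
\[
n_\star=2\pi\cP(\xi)^2d^3,\qquad \xi(q)=\frac{\sqrt{1-q^2}+q(\pi-\arccos q)-1}{2\pi}.
\]
Keeping only the linear part of $\cH$ gives $\cP(\xi)\ge c_1\sqrt{2/\pi}$, and a union bound gives $\cP(\xi)^2\le2\xi(1)\log2$. Hence $c_\star=2\pi\cP(\xi)^2$ lies in $[1,2.97]$.

\section{Negative Results}\label{sec:neg}
\subsection{Lower bounds for all output weights}
\begin{theorem}[Main Result]\label{thm:main}
Consider one of the following classes of networks, with arbitrary $v_0,\dots,v_n$, together with its exponent $m$.
\begin{enumerate}
\item Regular initialization, $u_i=w_i$ and $|b_i|\le B\sqrt d$; here $m=a+1+\rho$.
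\item Rademacher initialization, $u_i=w_i$ and $|b_i|\le B$; here $m=2\lceil a/2\rceil+1+\rho$.
\item Regular initialization, $\|u_i-w_i\|\le d^{1/2-\alpha}$ and $|b_i|\le B\sqrt d$; here $m=1+\rho$.
\end{enumerate}
If $n\le cd^{m+1}$, then with probability $1-o(1)$ over the initialization, every network in the class satisfies
\[
\err(N)\ge d^{-C}\exp(-Cn/d^m).
\]
\end{theorem}

All trainable parameters may be chosen after seeing the initialization. The bound is tight in each case.

\begin{corollary}
Let $B\ge3$ and $2^{-d}\le\epsilon\le d^{-C}$. With Rademacher initialization, the least width at which one of these classes contains, with probability $1-o(1)$, a network of error at most $\epsilon$ is $\Theta(d^m\log(1/\epsilon))$. For an exact network it is $\Theta(d^{m+1})$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives the lower bounds. In the first two classes, the upper bounds follow from Theorem~\ref{thm:pos}, Lemma~\ref{lem:delta} and Markov's inequality. In the third, set the last $a$ coordinates of each $w_i$ to zero and use the full parity result in dimension $d-a$.
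\end{proof}

\begin{remark}
The gradient alignment $\mathrm{GAL}_f$ of~\cite{ACHK} equals $n\Delta(b)^2$ at the initialization of Section~\ref{sec:pos}. For the biases of Corollary~\ref{cor:pos} and $C\log d\le\mathrm{GAL}_f/d^\rho\le cd$, the best output layer therefore has error $\exp(-\Theta(\mathrm{GAL}_f/d^\rho))$. In this setting the alignment determines the error exponent.
\end{remark}

\begin{remark}
The neurons must be independent. Two ReLUs with a common weight vector form a clipped ReLU, so $O(d^2)$ ReLUs suffice for the full parity if the $w_i$ are drawn in identical pairs. Also, the radius $d^{1/2-\alpha}$ cannot be raised to $2\sqrt d$: that class contains a rescaling of the standard exact network with $d+1$ parallel ReLUs.
\end{remark}

\subsection{A label that is better aligned than the parity}
Theorem~\ref{thm:main} follows from the next statement. In it, $R$ is a fixed set of coordinates that contains every $j>d/2$.

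\begin{proposition}\label{prop:label}
There is a constant $C_*$ such that for every $C_0$ there are $c,C$ with the following property. Let the initialization be regular and $n\le d^{a+4}$. Let $\delta_1,\dots,\delta_n\in[d^{-a-2},C_0/\sqrt d]$ be functions of the magnitudes $(|w_{ij}|)$, and put $\Gamma=d^{-\rho}\sum_i\delta_i^2$. With probability $1-o(1)$, if $\Gamma\le cd$, then for all $|b_i|\le B\sqrt d$ and $e_i\in\{\pm1\}$ there is a random pair $(x,\sigma)\in\{\pm1\}^d\times\{\pm1\}$ such that:
\begin{enumerate}
\item[(a)] $\E\sigma=0$, and $x_R$ is uniform and independent of $(\sigma,x_{R^c})$;
\item[(b)] $\pr[x\in E]^2\le e^{C(1+\Gamma)}2^{-d}|E|$ for every $E\subseteq\{\pm1\}^d$;
\item[(c)] $e_i\E[\sigma h(w_i\cdot x+b_i)]\ge2\delta_i$ for every $i$;
\item[(d)] $e_i\E[\sigma h(u\cdot x+b_i)]\ge2\delta_i-C_*/\sqrt d$ for every $i$ and every $u$ with $\|u-w_i\|\le d^{1/2-\alpha}$.
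\end{enumerate}
\end{proposition}

\paragraph{Proof Outline of Theorem~\ref{thm:main}.} If $N$ is exact, then $\sigma N(x)\le f(x)N(x)$ for any label $\sigma$. Take $e_i=\sgn v_i$, and let $\delta_i$ bound the correlation of neuron $i$ with $f$ when $x_R$ is uniform. Then (c) contradicts this inequality, and (b) makes the contradiction quantitative.

We construct $(x,\sigma)$ in three steps. 1) One part $y$ of the input generates a sign $\psi_i$ for each neuron, correlated with the slope of that neuron. 2) Another part $z$ is biased in the direction $\sigma\sum_i\psi_i\sgn(w_i)/\sqrt n$. This shifts the pre-activation of neuron $i$ by about $\sigma\psi_id/\sqrt n$. For the ReLU and the full parity, the shift exceeds $\delta_i\approx d^{-1/2}$ precisely when $n\ll d^3$. 3) The other signs shift the same pre-activation by a much larger amount, of order $\sqrt d$, and we must show that this does not cancel the gain. Although $y$ has fewer than $d$ bits, we prove that a single neuron cannot distinguish the other $n-1$ signs from independent ones. Their contribution then acts as symmetric noise.

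\section{Conclusion}
We have found the optimal width in the positive results of~\cite{ACHK}, for both activations and all almost-full parities. With the hidden layer frozen, one gradient step is within a constant factor of the best output layer. For the full parity, a narrower network must move some hidden weight vector by a relative distance $d^{-o(1)}$ or use biases beyond the scale $\sqrt d$. We do not know whether such biases help. It also remains open whether linear separability has a sharp threshold in the width, and how that threshold would compare with $n_\star$.

\begin{thebibliography}{99}\small
\bibitem{AB} E.~Abbe and E.~Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
\bibitem{ACHK} E.~Abbe, E.~Cornacchia, J.~H\k{a}z\l a and D.~Kougang-Yombi. Learning high-degree parities: the crucial role of the initialization. ICLR, 2025. arXiv:2412.04910.
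\bibitem{Baz} L.~Bazzi. Polylogarithmic independence can fool DNF formulas. SIAM J. Comput., 2009.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{CH} P.~Carmona and Y.~Hu. Universality in Sherrington--Kirkpatrick's spin glass model. Ann. Inst. H. Poincar\'e Probab. Statist., 2006.
\bibitem{Cha1} S.~Chatterjee. A simple invariance theorem. arXiv preprint, 2005.
\bibitem{Cha2} S.~Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv preprint, 2005.
\bibitem{DM} A.~Daniely and E.~Malach. Learning parities with neural networks. NeurIPS, 2020.
\bibitem{DMS} A.~Dembo, A.~Montanari and S.~Sen. Extremal cuts of sparse random graphs. Ann. Probab., 2017.
\bibitem{DFKO} I.~Dinur, E.~Friedgut, G.~Kindler and R.~O'Donnell. On the Fourier tails of bounded functions over the discrete cube. Israel J. Math., 2007.
\bibitem{DGJS} S.~Dirksen, M.~Genzel, L.~Jacques and A.~Stollenwerk. The separation capacity of random neural networks. arXiv:2108.00207.
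\bibitem{GKM} P.~Gopalan, D.~Kane and R.~Meka. Pseudorandomness via the discrete Fourier transform. FOCS, 2015.
\bibitem{GY} P.~Gopalan and A.~Yehudayoff. Concentration for limited independence via inequalities for the elementary symmetric polynomials. Theory Comput., 2020.
\bibitem{HSSV} D.~Hsu, C.~Sanford, R.~Servedio and E.-V.~Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. COLT, 2021.
\bibitem{KMS} P.~Kamath, O.~Montasser and N.~Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
\bibitem{LY} Y.~Liu and J.~Yang. Two-layer random ReLU networks can separate disjoint classes. arXiv:2611.04211.
\bibitem{NY} I.~Nachum and A.~Yehudayoff. On symmetry and initialization for neural networks. arXiv:1907.00560.
\bibitem{NN} J.~Naor and M.~Naor. Small-bias probability spaces: efficient constructions and applications. SIAM J. Comput., 1993.
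\bibitem{Pan} D.~Panchenko. The Parisi formula for mixed $p$-spin models. Ann. Probab., 2014.
\bibitem{PS} R.~Paturi and M.~Saks. Approximating threshold circuits by rational functions. Inform. and Comput., 1994.
\bibitem{SS} I.~Shoshani and O.~Shamir. Hardness of learning fixed parities with neural networks. arXiv:2501.00817.
\bibitem{YS} G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:pos}}
\subsection{Proof of Theorem~\ref{thm:pos}}
Assume $\Delta(b)\ne0$, and put
\[
U_i(x)=\sgn(\Delta(b))\,d^{-\rho/2}f(x)f(w_i)h(w_i\cdot x+b),\qquad \mu=d^{-\rho/2}|\Delta(b)|.
\]
For fixed $x$ the vector $(w_{ij}x_j)_j$ is uniform, so the $U_i(x)$ are i.i.d.\ with mean $\mu$. Their sub-Gaussian norm is at most $C$, because $|U_i(x)|\le5+B+|w_i\cdot x|/\sqrt d$. The input $x$ is misclassified exactly when $\sum_iU_i(x)\le0$, which has probability at most $e^{-cn\mu^2}$.\qed

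\subsection{Proof of Lemma~\ref{lem:delta}}
First let $h=\ReLU$ and $\ell=(d+b-2)/2$. If $k$ counts the negative entries of $x$, then $\E[f(x)\zeta^k]=2^{-d}(1-\zeta)^{d-a}(1+\zeta)^a$ and $h(\sum_jx_j+b)=2(\ell+1-k)_+$. So $\Delta(b)$ is the coefficient of $\zeta^\ell$ in $2^{1-d}(1-\zeta)^{d-a-2}(1+\zeta)^a$. Integrating over $\zeta=-e^{2\ii t}$ gives, for every integer $b\equiv d\pmod2$,
\begin{equation}\label{eq:I}
\Delta(b)=(-1)^{\ell}I(b),\qquad I(b):=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{-\ii bt}(-\ii\sin t)^a(\cos t)^{d-a-2}\,dt.
\end{equation}
Between consecutive such integers, $\Delta$ is affine in $b$. For $\CReLU$ we therefore get
\[
\Delta(b)=(-1)^\ell\big[I(b)-\tfrac12I(b-4)+\tfrac12I(b-6)\big].
\]
Substitute $t=\tau/\sqrt d$ and use $\cos t\le e^{-t^2/2}$. Dominated convergence gives $d^{(a+1)/2}I(b)\to\phi^{(a)}(\beta)$. This proves the first claim, and the second for even $a$.

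The same substitution gives $\sup_b|I'(b)|\le Cd^{-(a+2)/2}$, and $d^{(a+2)/2}I'(b)\to\phi^{(a+1)}(0)$ uniformly for bounded $b$. For odd $a$, the function $I$ is odd and $\phi^{(a+1)}(0)\ne0$. So $d^{(a+2)/2}|\Delta(b)|/|\phi^{(a+1)}(0)|$ equals $b+o(1)$ for $\ReLU$ and $b-1+o(1)$ for $\CReLU$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
For polynomial $\xi$ and $\lambda>0$, the free energy $d^{-1}\E\log\sum_xe^{\lambda\cH(x)}$ converges, and its limit is given by the Parisi formula~\cite{Pan}. Dividing by $\lambda$ and letting $\lambda\to\infty$ shows that $\cP(\xi)$ exists. Dropping the terms $p>p_0$ of a general $\xi$ changes $d^{-1}\E\max\cH$ by at most $(2\log2\sum_{p>p_0}c_p^2)^{1/2}$, so the limit exists in our case too.

Let $X_i=(\mu-U_i)/\sqrt{nd}$, a random vector indexed by the cube. By Lemma~\ref{lem:delta}, $N^1$ is exact if and only if
\[
\max_x\sum_iX_i(x)<\mu\sqrt{n/d}=(\cP(\xi)+o(1))\sqrt{n/n_\star}.
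\]
We show that the left side tends to $\cP(\xi)$ in probability. Note that $n/d\to\infty$.

\emph{Reduction to a Gaussian process.} Fix $\lambda>0$. The function $F(S)=(\lambda d)^{-1}\log\sum_xe^{\lambda dS(x)}$ is within $1/\lambda$ of $\max S$. Write $\langle\cdot\rangle_S$ for the average over $x$ with weights proportional to $e^{\lambda dS(x)}$. The first and third derivatives of $t\mapsto F(S+tX)$ are bounded by $\langle|X|\rangle_{S+tX}$ and $8(\lambda d)^2\langle|X|^3\rangle_{S+tX}$. For $t\in[0,1]$, Jensen's inequality gives
\[
\langle|X|^j\rangle_{S+tX}\le\langle|X|^je^{\lambda d|X|}\rangle_S\,\langle e^{\lambda d|X|}\rangle_S.
\]
Let $X$ be $X_i$, or a centered Gaussian vector with the same covariance, and let $S$ be independent of $X$. Each entry of $X$ has sub-Gaussian norm $O((nd)^{-1/2})=o(1/d)$. By Cauchy--Schwarz, the right side has expectation $O((nd)^{-j/2})$ for $j=2,3$. The Efron--Stein inequality now gives $\mathrm{Var}\,F(\sum_iX_i)=O(1/d)$. Replacing the $X_i$ one at a time by their Gaussian versions changes $\E F(\sum_iX_i)$ by $O(\lambda^2\sqrt{d/n})$. Since $\lambda$ is arbitrary, it remains to find the expected maximum of the Gaussian version of $\sum_iX_i$.

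\emph{The Gaussian maximum.} The pair $(w_i\cdot x,w_i\cdot x')$ consists of the sum and the difference of two independent Rademacher sums, of lengths $(d\pm x\cdot x')/2$. Apply the central limit theorem and uniform integrability along sequences on which $x\cdot x'/d$ converges. This shows that the covariance of $\sum_iX_i$ is, uniformly in $x,x'$,
\[
d^{-1}f(x)f(x')\big[\xi(x\cdot x'/d)+(\E H(G))^2\big]+o(1/d).
\]
If the increment variances of two centered Gaussian vectors in $\bR^J$ differ by at most $\epsilon$, their expected maxima differ by at most $\sqrt{\epsilon\log J}$~\cite{Cha2}. We may thus pass to the process $f(x)\big(\cH(x)/d+G_0\E H(G)/\sqrt d\big)$, where $G_0$ is an independent standard Gaussian. The term with $G_0$ is negligible.

Finally, $\max f\cH$ is the larger of $\max_{f=1}\cH$ and $\max_{f=-1}(-\cH)$. Flipping $x_1$ exchanges the two level sets of $f$, and changes $\cH(x)$ by a Gaussian of variance $2d(\xi(1)-\xi(1-2/d))=o(d)$. The largest of these $2^d$ changes has expectation $o(d)$. So both restricted maxima have mean $d\cP(\xi)+o(d)$. Both have variance $O(d)$ by Gaussian concentration, which completes the proof.\qed

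\section{Proofs for Section~\ref{sec:neg}}
\subsection{Preliminaries}
Let $k$ be a large constant, depending only on $a$ and $\alpha$, to be chosen in Lemma~\ref{lem:bias}. Put $\omega=1/(2k+4)$. Take disjoint blocks $Y_1,\dots,Y_{k+1},Z$ of size $\lfloor\omega d\rfloor$ among the first $d/2$ coordinates. Let $Y=\bigcup_rY_r$, let the block $R$ consist of all remaining coordinates, and let $R'=R\cap[d-a]$. Write $w_{ij}=s_{ij}|w_{ij}|$, where the signs $s_{ij}$ are uniform and independent of each other and of the magnitudes.

Regularity gives a constant $M_1\ge1$ with $\pr[1/2\le|w_{ij}|\le M_1]\ge c$. Call $w\in\bR^d$ \emph{good} if:
\begin{itemize}
\item $\|w\|_\infty\le\log d$, and $\big|\|w_I\|^2-|I|\big|\le d^{2/3}$ for every block $I$;
\item each of $Z$ and $R'$ contains at least $cd$ indices $j$ with $1/2\le|w_j|\le M_1$.
\end{itemize}
This depends only on the magnitudes. By Bernstein's inequality and a union bound, all $n\le d^{a+4}$ vectors $w_i$ are good with probability $1-o(1)$. We work on this event.

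Call $u$ \emph{close} to $w_i$ if $\|u-w_i\|\le d^{1/2-\alpha}$. In that case, for every block $I$,
\begin{equation}\label{eq:close}
\|u\|_\infty=o(\sqrt d),\quad \|u_I\|^2=|I|+o(d),\quad u_I\cdot w_{i,I}=|I|+o(d),\quad \sum_{j\in Z}s_{ij}u_j\ge cd.
\end{equation}
Also, $R'$ contains a set $J$ of at least $cd$ indices with $1/4\le|u_j|\le2M_1$. With $t_0=1/(4M_1)$, this gives
\begin{gather}
\prod_{j\in R}|\cos tu_j|\le e^{-cdt^2},\qquad\prod_{j\in R'}|\sin tu_j|\le Ct^2e^{-cd}\qquad(|t|\le t_0),\label{eq:low}\\
\int_{|t|\ge t_0}\Big(\prod_{j\in R}|\cos tu_j|+\prod_{j\in R'}|\sin tu_j|\Big)\frac{dt}{t^2}\le\frac C{\sqrt d}.\label{eq:high}
\end{gather}
For~\eqref{eq:high}, bound $\prod_{j\in J}|\cos tu_j|$ by the average of the functions $|\cos tu_j|^{|J|}$ over $j\in J$. Each of them has integral $O(d^{-1/2})$ on any unit interval. The same argument applies to the sines.

Let $\Pi(t)=1$ for $\ReLU$ and $\Pi(t)=1-e^{-5\ii t}$ for $\CReLU$. We have $\ReLU(s)=\frac s2+\frac1{2\pi}\int_\bR(1-\cos ts)t^{-2}dt$. Hence, for bounded real random variables $\sigma,X$ with $\E\sigma=\E\sigma X=0$,
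\begin{equation}\label{eq:fourier}
\E[\sigma h(X+b)]=-\frac1{2\pi}\int_\bR\Pi(t)e^{\ii tb}\,\E[\sigma e^{\ii tX}]\,\frac{dt}{t^2}.
\end{equation}

\subsection{Proposition~\ref{prop:label} implies Theorem~\ref{thm:main}}
We measure the alignment of a neuron with the parity by
\[
\cA(u,b):=\max_{x_{R^c}}\big|\E_{x_R}[f(x)h(u\cdot x+b)+f(-x)h(-u\cdot x+b)]\big|.
\]

\begin{lemma}\label{lem:align}
\begin{enumerate}
\item There is a function $\delta(w)\in[d^{-a-2},C/\sqrt d]$ of the magnitudes of $w$ such that $\E\delta(w_i)^2\le Cd^{-a-1}$, and $\cA(w,b)\le\delta(w)$ for all good $w$ and all $b$.
\item If $w\in\{\pm1\}^d$, $a$ is odd and $|b|\le B$, then $\cA(w,b)\le Cd^{-(a+2)/2}$.
\item If $u$ is close to a good vector, then $\cA(u,b)\le C/\sqrt d$ for all $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply~\eqref{eq:fourier} with $\sigma=\prod_{j\in R'}x_j$ and $X=\pm u_R\cdot x_R$. By~\eqref{eq:low},
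\[
\cA(u,b)\le Ce^{-cd}+\mathcal D(u),\qquad\mathcal D(u):=\int_{|t|\ge t_0}\prod_{j\in R'}|\sin tu_j|\prod_{j>d-a}|\cos tu_j|\,\frac{dt}{t^2}.
\]
Part 3 now follows from~\eqref{eq:high}.

For part 1, take $\delta(w)=d^{-a-2}+\min(\mathcal D(w),C/\sqrt d)$. Let $q(t)=\E\cos^2(tw_{11})$, where here and in the statement the expectation is not conditioned on goodness. By Minkowski's inequality and $|R'|\ge d/3$,
\[
(\E\mathcal D(w_i)^2)^{1/2}\le\int_{|t|\ge t_0}e^{-dq(t)/6}q(t)^{a/2}\frac{dt}{t^2}\le Cd^{-a/2}\int_{|t|\ge t_0}e^{-dq(t)/12}\frac{dt}{t^2}.
\]
Jensen's inequality gives $e^{-dq(t)/12}\le\E\big[e^{-cd\cos^2(tw_{11})}\,\big|\,1/2\le|w_{11}|\le M_1\big]$. This has integral $O(d^{-1/2})$ on any unit interval, and part 1 follows.

For part 2 it is enough to treat $\ReLU$, after increasing $B$. The expression inside the absolute value in $\cA$ is affine between consecutive integers $b\equiv d\pmod2$, so we may assume that $b$ is such an integer. Let $s=w_{R^c}\cdot x_{R^c}$, so that $s\equiv|R^c|\pmod2$. Substitute $x_R\to-x_R$ in the second term. With $\Delta$ and $I$ taken in dimension $|R|$, \eqref{eq:I} shows that the absolute value equals
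\[
|\Delta(b+s)+(-1)^s\Delta(b-s)|=|I(b+s)+I(b-s)|=|I(s+b)-I(s-b)|.
\]
This is at most $2|b|\sup|I'|\le Cd^{-(a+2)/2}$.
\end{proof}

We now choose the $\delta_i$. In class 1, take $\delta_i=\delta(w_i)$. The variance of $\sum_i\delta_i^2$ is at most $C/d$ times its mean, so Chebyshev's inequality gives $\Gamma\le1+Cn/d^m$ with probability $1-O(1/d)$. This also covers class 2 for even $a$. In class 2 with odd $a$, take $\delta_i=Cd^{-(a+2)/2}$. In class 3, take $\delta_i=(C+C_*)/\sqrt d$. In all cases $\Gamma\le1+Cn/d^m$, so Proposition~\ref{prop:label} applies when $n\le cd^{m+1}$.

Let $N$ be in the class, and let $E$ be its set of misclassified inputs. We may assume $\err(N)<1/2$, so that $N$ takes both signs. Every neuron is bounded by $3d$. Thus $\|v\|_1:=\sum_{i\ge1}|v_i|$ is positive, $|v_0|\le3d\|v\|_1$, and $|N|\le6d\|v\|_1$. In particular,
\[
|N(x)|\le f(x)N(x)+12d\|v\|_1\mathbf 1_E(x)\qquad\text{for all }x.
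\]
Take $(x,\sigma)$ from the proposition, with $e_iv_i=|v_i|$. By (a) and (b),
\[
\E[\sigma N(x)]\le\E|N(x)|+\E|N(-x)|\le\sum_i|v_i|\cA(u_i,b_i)+24d\|v\|_1\big(e^{C(1+\Gamma)}\err(N)\big)^{1/2}.
\]
The constant $v_0$ contributes to neither side, by (a). By (c) or (d), together with Lemma~\ref{lem:align}, the left side exceeds the sum on the right by at least $\sum_i|v_i|\delta_i\ge d^{-a-2}\|v\|_1$. Hence $\err(N)\ge d^{-C}e^{-C(1+\Gamma)}$.\qed

\section{The Artificial Label: Proof of Proposition~\ref{prop:label}}
\subsection{The construction}
Condition on good magnitudes. Let $0<\eta\le\eta_0$, where $\eta_0\le1/4$ is a small constant. Let $\eps_1,\dots,\eps_n>0$ satisfy
\begin{equation}\label{eq:eps}
\sum_i\eps_i^2\le1,\qquad\max_i\eps_i\le d^{-1/2}.
\end{equation}
These numbers are chosen at the end, and depend only on the magnitudes. Until then, no constant depends on them or on $C_0$.

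Fix a small constant $\lambda\in(0,1]$. Each neuron receives a \emph{type} $\kappa_i\in\{k,k+1\}$ and a sign $e_i'$, also chosen at the end. For $y\in\{\pm1\}^Y$ and $\psi\in\{\pm1\}^n$, define
\[
g_i(y)=e_i'\prod_{r=1}^{\kappa_i}\sin\Big(\frac{\lambda\,w_{i,Y_r}\cdot y_{Y_r}}{\sqrt d}\Big),\qquad X_j(\psi)=\sum_{i=1}^n\eps_is_{ij}\psi_i,\qquad\mu_j(\psi)=\eta\sin X_j(\psi)\quad(j\in Z).
\]
Sample $x=(y,z,x_R)$ and $\sigma$ as follows.
\begin{enumerate}
\item Draw $y$, $x_R$ and $\sigma$ uniformly and independently.
\item Given these, draw independent signs $\psi_i$ with means $g_i(y)$.
\item Given all of the above, draw independent signs $z_j$, $j\in Z$, with means $\sigma\mu_j(\psi)$.
\end{enumerate}

Property (a) is immediate. The density of $x$ relative to the uniform measure is $\E[\prod_j(1+\sigma\mu_jz_j)\mid y]$, where the average is over $\sigma$ and $\psi$. Its second moment is at most $(1+\eta^2)^d$ by Jensen's inequality. Cauchy--Schwarz gives
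\begin{equation}\label{eq:density}
\pr[x\in E]^2\le e^{\eta^2d}\,2^{-d}|E|.
\end{equation}
Negating $y$ on $Y_1$ negates every $g_i$, so $\psi$ and $-\psi$ have the same law. Therefore $\E\mu_j=0$ and $\E[\sigma x]=0$, and~\eqref{eq:fourier} applies with $X=u\cdot x$.

For $\theta\in\bR^d$, put
\[
\Phi_\theta(\psi)=\prod_{j\in Z}\big(\cos\theta_j+\ii\mu_j(\psi)\sin\theta_j\big),\qquad F_\theta(\psi)=\tfrac12\big(\Phi_\theta(\psi)-\Phi_\theta(-\psi)\big).
\]
Then $|F_\theta|\le1$, and averaging over $z$, $\sigma$ and $x_R$ gives
\begin{equation}\label{eq:char}
\E[\sigma e^{\ii\theta\cdot x}]=\E\big[e^{\ii\theta_Y\cdot y}F_\theta(\psi)\big]\prod_{j\in R}\cos\theta_j.
\end{equation}
We write $\E_0$ for the expectation over \emph{uniform} $\psi$, and $\widehat F(L)=\E_0[F(\psi)\prod_{l\in L}\psi_l]$. Our aim is to show that only the coefficient $\widehat F_\theta(\{i\})$ matters at the frequencies used by neuron $i$.

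\subsection{The other signs have small bias}
Set $K=a+5$, and let $D$ be an even integer with $\alpha D/2\ge2K+1$. Let $\cG_i$ be the family of functions
\[
y\mapsto e^{\ii t\,w_{i,Y}\cdot y}\prod_{j\in S}y_j,\qquad t\in d^{-1}\mathbb Z,\quad|t|\le d^K,\quad S\subseteq Y,\quad|S|\le D.
\]
It contains the constant $1$. Put $p=2\lceil d^{1/4}\rceil$ and $g_L=\prod_{l\in L}g_l$.

\begin{lemma}\label{lem:bias}
Let $k$ be large enough in terms of $a$ and $\alpha$. With probability $1-o(1)$ over the signs $s_{ij}$, for all choices of $(\kappa_l,e'_l)_l$, all $i$ and all $G\in\cG_i$,
\[
\sum_{|L|\le p,\ L\not\subseteq\{i\}}\big|\E_y[G(y)g_L(y)]\big|\le d^{-2K-D-1}.
\]
\end{lemma}
\begin{proof}
The $e_l'$ do not affect the sum. Fix $i$, $G$, $L$ and the types on $L$, and let $\ell=|L\setminus\{i\}|\ge1$. Write $|\E_yGg_L|^2$ as an expectation over independent $y,y'$. For each $l\in L\setminus\{i\}$ and $r\le k$, average over the signs of $w_l$ on $Y_r$. With $\vartheta_j=\lambda|w_{lj}|/\sqrt d$, this produces the factor
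\[
\mathcal K_{l,r}(y,y')=\frac12\prod_{j\in Y_r:\,y_j\ne y_j'}\cos2\vartheta_j-\frac12\prod_{j\in Y_r:\,y_j=y_j'}\cos2\vartheta_j.
\]
All other factors are independent of these signs and have modulus at most $1$.

Since $|\cos2\vartheta-e^{-2\vartheta^2}|\le C\vartheta^4$, we have
\[
|\mathcal K_{l,r}|\le\Big|\sum_{j\in Y_r}\vartheta_j^2y_jy_j'\Big|+C\sum_{j\in Y_r}\vartheta_j^4,\qquad\sum_{j\in Y_r}\vartheta_j^4\le\frac{\log^4d}d.
\]
By Khintchine's inequality, the $L^\ell$ norm of $\mathcal K_{l,r}$ is at most $C\sqrt{\ell/d}\,\log^2d\le d^{-1/4}$. Use H\"older's inequality within each block and independence across blocks. This bounds the expectation of $|\E_yGg_L|^2$ by $d^{-k\ell/4}$.

For a given $\ell$ there are at most $3(2n)^\ell$ choices of $L$ and of the types on $L$. So the sum of $|\E_yGg_L|$ over all $i$, $G$, $L$ and types on $L$ has expectation at most
\[
n\,|\cG_1|\sum_{\ell\ge1}3\big(2nd^{-k/8}\big)^\ell.
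\]
Both $n$ and $|\cG_1|$ are bounded by powers of $d$ that do not depend on $k$. For large $k$ the display is at most $d^{-2K-D-2}$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Sandwiching polynomials}
\begin{lemma}\label{lem:subg}
With probability $1-o(1)$ over the signs $s_{ij}$, for all $\vartheta\in\bR^Z$ and $r\ge1$,
\[
\Big(\E_0\Big|\sum_j\vartheta_j\mu_j\Big|^r\Big)^{1/r}\le C\eta\sqrt r\,\|\vartheta\|.
\]
\end{lemma}
\begin{proof}
For a unit vector $\vartheta$ we have $\E_s\exp((s_{i,Z}\cdot\vartheta)^2/4)\le\sqrt2$. By~\eqref{eq:eps} and Jensen's inequality, $\E_s\exp\big(\frac d4\sum_i\eps_i^2(s_{i,Z}\cdot\vartheta)^2\big)\le2^{d/2}$. Take a union bound over a $1/2$-net of size at most $5^d$. Except with probability $5^d2^{d/2}e^{-4d}$, the matrix $(\eps_is_{ij})_{i\le n,j\in Z}$ has operator norm at most $8$.

On this event, let $A=\sum_j\vartheta_j\mu_j$ with $\|\vartheta\|=1$, and let $\psi^{(l)}$ be $\psi$ with coordinate $l$ flipped. The addition formula for the sine gives
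\[
|A(\psi)-A(\psi^{(l)})|\le2\eta\eps_l^2\sqrt d+2\eta\Big|\sum_j\eps_ls_{lj}\vartheta_j\cos X_j(\psi)\Big|.
\]
Hence $\sum_l(A(\psi)-A(\psi^{(l)}))^2\le(18\eta)^2$ for every $\psi$. A function on the cube for which this sum is always at most $\nu$ satisfies $\pr[|A-\E_0A|>t]\le2e^{-ct^2/\nu}$ under the uniform measure~\cite[Theorem~5.3]{BLM}. Finally, $\E_0A=0$ because $A$ is odd.
\end{proof}

From now on we assume the events of Lemmas~\ref{lem:bias} and~\ref{lem:subg}.

\begin{lemma}\label{lem:sandwich}
For every $\theta$ there are polynomials $P,Q$ in $\psi$ of degree at most $p$, with $P$ odd, such that $|F_\theta-P|\le Q$ on $\{\pm1\}^n$ and $\E_0Q\le e^{-c\log^2d}$.
\end{lemma}
\begin{proof}
Let $V=\sum_{j\in Z}\sin^2\theta_j$. If $V=0$ then $F_\theta=0$, so assume $V>0$. Put
\[
A=V^{-1/2}\sum_{j\in Z}\mu_j\sin\theta_j\cos\theta_j,\qquad\Psi(\zeta)=\prod_{j\in Z}(\cos\theta_j+\ii\zeta\mu_j\sin\theta_j).
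\]
Then $\Psi(1)=\Phi_\theta$. For complex $|\zeta|\le2$, apply $1+s\le e^s$ to the squared modulus of each factor. Since $\eta\le1/4$,
\[
|\Psi(\zeta)|^2\le\exp\big(-\tfrac34V+2|\zeta||A|\sqrt V\big)\le\exp(2|\zeta|^2A^2).
\]
Let $r=2\lceil\log^2d\rceil$, and let $P_0$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^{r-1}$ in $\Psi$. If $A^2\le r/16$, Cauchy's estimate on the circle of radius $2$ gives $|\Phi_\theta-P_0|\le2e^{r/4}2^{-r}$. Otherwise use the radius $\varrho=\sqrt r/(4|A|)<1$, which gives $|\Phi_\theta-P_0|\le1+re^{r/16}\varrho^{-r}\le(2/\varrho)^r$. In both cases
\[
|\Phi_\theta-P_0|\le Q_0:=2e^{-r/3}+(8A/\sqrt r)^r.
\]
By Lemma~\ref{lem:subg}, $\E_0Q_0\le3e^{-r/3}$ if $\eta_0$ is small enough.

Both $P_0$ and $Q_0$ are polynomials of degree at most $r$ in the $\sin X_j$. They are therefore linear combinations of exponentials $e^{\ii\Lambda(\psi)}$, where each $\Lambda$ is a linear form whose coefficient vector has norm at most $r$. The absolute values of the coefficients in these combinations sum to $d^{O(r)}$. Replace each exponential by its Taylor polynomial of degree $p-1$, and call the results $P_1$ and $Q_1$. Each replacement has error at most $\Lambda(\psi)^p/p!$, and
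\[
\E_0\Lambda^p/p!\le\frac{(r^2/2)^{p/2}}{(p/2)!}\le2^{-p}.
\]
Summing the errors gives a polynomial $Q_2$ of degree at most $p$, with $Q_2\ge|P_0-P_1|+|Q_0-Q_1|$ and $\E_0Q_2\le d^{O(r)}2^{-p}$. Thus $|\Phi_\theta-P_1|\le\operatorname{Re}Q_1+Q_2\le Q_0+2Q_2$. Take $P$ to be the odd part of $P_1$, and $Q$ the even part of $\operatorname{Re}Q_1+Q_2$.
\end{proof}

\subsection{Isolating one neuron}
Fix $i$ and a vector $u$ close to $w_i$. Define
\[
\chi(t)=\E[\sigma e^{\ii tu\cdot x}],\qquad\Xi(t)=\widehat F_{tu}(\{i\})\;\E\big[e^{\ii tu_Y\cdot y}g_i(y)\big]\prod_{j\in R}\cos tu_j.
\]
Both have modulus at most $\prod_{j\in R}|\cos tu_j|$.

\begin{lemma}\label{lem:isolate}
We have $|\chi(t)-\Xi(t)|\le d^{-2K}$ for $|t|\le d^{(\alpha-1)/2}$. If $u=w_i$, this holds for all $|t|\le d^K$.
\end{lemma}
\begin{proof}
Let $F=F_{tu}$, and consider the linear functional
\[
\mathcal L(G)=\E[G(y)F(\psi)]-\widehat F(\{i\})\,\E[G(y)g_i(y)].
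\]
It satisfies $|\mathcal L(G)|\le2\E|G|$. By~\eqref{eq:char}, it suffices to bound $\mathcal L(e^{\ii tu_Y\cdot y})$.

First let $G\in\cG_i$, and take $P,Q$ from Lemma~\ref{lem:sandwich}. Note that $\E[G(y)\prod_{l\in L}\psi_l]=\E[Gg_L]$. Since $Q\ge0$, every $|\widehat Q(L)|$ is at most $\E_0Q$. Lemma~\ref{lem:bias}, applied to the constant function, then gives $\E Q(\psi)\le3\E_0Q$. Moreover $\widehat P(\emptyset)=0$, $|\widehat P(L)|\le2$ and $|\widehat P(\{i\})-\widehat F(\{i\})|\le\E_0Q$. Replacing $F$ by $P$ and using Lemma~\ref{lem:bias} again,
\[
|\mathcal L(G)|\le4\E_0Q+2d^{-2K-D-1}\le3d^{-2K-D-1}.
\]

In either range of $t$, we can write $tu_Y=t'w_{i,Y}+\vartheta$ with $t'\in d^{-1}\mathbb Z$, $|t'|\le d^K$ and $\|\vartheta\|\le3d^{-\alpha/2}$. Expand $e^{\ii\vartheta\cdot y}$ to degree $D-1$. The remainder has $L^1$ norm at most $\E(\vartheta\cdot y)^D/D!\le\|\vartheta\|^D=O(d^{-2K-1})$. Up to this remainder, $e^{\ii tu_Y\cdot y}$ is a combination of members of $\cG_i$ whose coefficients have absolute sum at most $d^D$. So $\mathcal L(e^{\ii tu_Y\cdot y})=O(d^{-2K-1})$.
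\end{proof}

\begin{lemma}\label{lem:mainterm}
For all $t$,
\begin{equation}\label{eq:dom}
|\Xi(t)|\le C\eta\eps_i\sqrt d\,\min(1,dt^2)\prod_{j\in R}|\cos tu_j|.
\end{equation}
Moreover, there is $a_i\in[c,2]$ such that for every fixed $T\ge1$, uniformly in $|\tau|\le T$,
\begin{equation}\label{eq:limit}
\Xi(\tau/\sqrt d)=e_i'\eta\eps_i\sqrt d\,\Big[a_i\,\ii\tau\,(\ii\sinh\omega\lambda\tau)^{\kappa_i}e^{-\tau^2/2}+O_T(\eta)+o(1)\Big].
\end{equation}
The error terms are also uniform in $i$ and $u$.
\end{lemma}
\begin{proof}
Put $\theta=tu$, so that $\|\theta\|\le2\sqrt d\,|t|$. Let $\E_1$ denote the expectation with $\psi_i$ uniform on the interval $[-1,1]$ and the other $\psi_l$ independent uniform signs. By the fundamental theorem of calculus,
\begin{equation}\label{eq:deriv}
\widehat F_\theta(\{i\})=\E_1\frac{\partial\Phi_\theta}{\partial\psi_i}=\ii\eta\eps_i\sum_{j\in Z}s_{ij}\sin\theta_j\;\E_1\Big[\cos X_j\prod_{j'\in Z\setminus\{j\}}(\cos\theta_{j'}+\ii\mu_{j'}\sin\theta_{j'})\Big].
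\end{equation}
With $V=\sum_{j\in Z}\sin^2\theta_j$, the product has modulus at most $e^{-(V-1)/4}$, and $\sum_j|\sin\theta_j|\le\sqrt{dV}$. Hence $|\widehat F_\theta(\{i\})|\le C\eta\eps_i\sqrt d\min(1,\|\theta\|)$. Since $\E g_i=0$, we also have $|\E e^{\ii\theta_Y\cdot y}g_i|\le\min(1,\|\theta\|)$. This proves~\eqref{eq:dom}.

Now let $t=\tau/\sqrt d$ with $|\tau|\le T$. Then $\|\theta\|_\infty=o(1)$ by~\eqref{eq:close}. Put $A=\sum_{j\in Z}\mu_j\tan\theta_j$. Taking logarithms shows that the product in~\eqref{eq:deriv} equals
\[
\exp\big(-\omega\tau^2/2+\ii A+O_T(\eta^2)+o(1)\big)=e^{-\omega\tau^2/2}+O_T(|A|+\eta^2)+o(1).
\]
Changing $\psi_i$ within $[-1,1]$ changes $A$ by $O_T(\eta\eps_i\sqrt d)=O_T(\eta)$. So Lemma~\ref{lem:subg} gives $\E_1|A|=O_T(\eta)$. Next,
\[
\E_1\cos X_j=\frac{\sin\eps_i}{\eps_i}\prod_{l\ne i}\cos\eps_l
\]
does not depend on $j$, and it lies in $[1/2,1]$ by~\eqref{eq:eps}. Finally, $\sum_{j\in Z}s_{ij}\sin\theta_j=\tau d^{-1/2}\sum_{j\in Z}s_{ij}u_j+o(1)$. By~\eqref{eq:close}, there is therefore $a_i'\in[c,2]$, independent of $\tau$, with
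\[
\widehat F_\theta(\{i\})=\eta\eps_i\sqrt d\,\big[a_i'\,\ii\tau e^{-\omega\tau^2/2}+O_T(\eta)+o(1)\big].
\]

The expectation over $y$ factors over the blocks. By~\eqref{eq:close}, a block $Y_r$ with $r\le\kappa_i$ contributes
\[
\frac1{2\ii}\Big[\prod_{j\in Y_r}\cos\Big(\theta_j+\frac{\lambda w_{ij}}{\sqrt d}\Big)-\prod_{j\in Y_r}\cos\Big(\theta_j-\frac{\lambda w_{ij}}{\sqrt d}\Big)\Big]=\ii\,e^{-\omega(\tau^2+\lambda^2)/2}\sinh(\omega\lambda\tau)+o(1).
\]
Each remaining block $I\ne Z$ contributes $e^{-\tau^2|I|/(2d)}+o(1)$. Multiplying gives~\eqref{eq:limit}, with $a_i=a_i'e^{-\kappa_i\omega\lambda^2/2}$.
\end{proof}

\subsection{Lemmas~\ref{lem:isolate} and~\ref{lem:mainterm} imply Proposition~\ref{prop:label}}
Let
\[
S_i(u)=-\frac1{2\pi}\int_\bR\Pi(t)e^{\ii tb_i}\,\Xi(t)\frac{dt}{t^2}.
\]
This is real, since $\Xi(-t)=\overline{\Xi(t)}$. By~\eqref{eq:fourier}, the same integral with $\chi$ in place of $\Xi$ equals $\E[\sigma h(u\cdot x+b_i)]$.

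\emph{Comparing the two integrals.} We have $|\chi(t)|\le t^2\E(u\cdot x)^2/2\le2d^2t^2$, and $|\Xi(t)|\le Cdt^2$ by~\eqref{eq:dom}. So the range $|t|\le d^{-K}$ contributes $O(d^{2-K})$ to the difference. The rest of the range covered by Lemma~\ref{lem:isolate} contributes $O(d^{-K})$. If $u=w_i$, what remains is $|t|>d^K$, which contributes $O(d^{-K})$. For general $u$, what remains is $|t|>d^{(\alpha-1)/2}$, which contributes $O(de^{-cd^\alpha}+d^{-1/2})$ by~\eqref{eq:low} and~\eqref{eq:high}. Thus, for a constant $C_*$,
\begin{equation}\label{eq:compare}
\big|\E[\sigma h(w_i\cdot x+b_i)]-S_i(w_i)\big|\le Cd^{-a-3},\qquad\big|\E[\sigma h(u\cdot x+b_i)]-S_i(u)\big|\le\frac{C_*}{\sqrt d}.
\end{equation}

\emph{Evaluating the main term.} By~\eqref{eq:dom} and~\eqref{eq:high}, the range $|t|\ge t_0$ contributes $O(\eta\eps_i)$ to $S_i(u)$. On $|t|\le t_0$, substitute $t=\tau/\sqrt d$ and divide by $\eta\eps_id^{(1+\rho)/2}$. By~\eqref{eq:dom} and~\eqref{eq:low}, the resulting integrand is bounded by $C(1+|\tau|)e^{-c\tau^2}$. So we may restrict to $1/T\le|\tau|\le T$ at a cost of $O(1/T)$. On this set we use~\eqref{eq:limit} and $d^{(1-\rho)/2}\Pi(\tau/\sqrt d)\to(5\ii\tau)^{1-\rho}$. We obtain
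\begin{equation}\label{eq:signal}
\frac{S_i(u)}{\eta\eps_id^{(1+\rho)/2}}=e_i'a_iJ_{\kappa_i}(b_i/\sqrt d)+O(1/T)+O_T(\eta)+o(1),
\end{equation}
where $J_\kappa$ is the real-valued function
\[
J_\kappa(\beta)=\frac{5^{1-\rho}}{2\pi}\int_\bR(\ii\tau)^{-\rho}(\ii\sinh\omega\lambda\tau)^\kappa e^{\ii\beta\tau-\tau^2/2}\,d\tau.
\]

\emph{Choosing the parameters.} As $\lambda\to0$, dominated convergence gives $(\omega\lambda)^{-\kappa}J_\kappa\to5^{1-\rho}\phi^{(\kappa-\rho)}$ uniformly. Consecutive derivatives of $\phi$ have no common zero, because consecutive Hermite polynomials have none. We can therefore fix $\lambda$ so that $\max(|J_k|,|J_{k+1}|)\ge c$ on $[-B,B]$.

Given $b_i$ and $e_i$, choose $\kappa_i$ and $e_i'$ so that $e_ie_i'J_{\kappa_i}(b_i/\sqrt d)\ge c$. This is allowed because Lemma~\ref{lem:bias} holds for all choices at once. In~\eqref{eq:signal}, take $T$ large and then $\eta_0$ small. There is then a constant $c_0>0$ such that
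\begin{equation}\label{eq:final}
e_iS_i(u)\ge c_0\,\eta\eps_id^{(1+\rho)/2}\qquad\text{for all $i$ and all $u$ close to $w_i$.}
\end{equation}

Finally, put $C_1=3/c_0$ and
\[
\eta^2=\frac{C_1^2(1+C_0^2)(1+\Gamma)}d,\qquad\eps_i=\frac{C_1\delta_i}{\eta\,d^{(1+\rho)/2}}.
\]
Then $\eps_i^2=d^{-\rho}\delta_i^2/((1+C_0^2)(1+\Gamma))$, so~\eqref{eq:eps} holds. Also $\eta\le\eta_0$ when $\Gamma\le cd$. Property (b) follows from~\eqref{eq:density}. The right side of~\eqref{eq:final} equals $3\delta_i$. Since $\delta_i\ge d^{-a-2}$, the two bounds in~\eqref{eq:compare} give (c) and (d).\qed

\end{document}
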